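# SHARP COUPLING THRESHOLDS FOR VARIABLE SPLITTING IN SCAD-PENALIZED COMPLEX GAUSSIAN GRAPHICAL MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lasso and SCAD estimates of a complex Gaussian graphical model have been computed by splitting the inverse covariance into a positive definite copy and a sparse copy, tied by a quadratic term of weight $\rho$. We ask what the sparse copy estimates when $\rho$ is finite. When the dimension far exceeds the sample size $n$, there is a phase transition at $\rho_c=\mathrm{tr}(\Sigma^2)/n$, where $\Sigma$ is the true covariance. Above $\rho_c$ the sparse copy is consistent. Below $\rho_c$ it is inconsistent, and over a wide range of $\rho$ we identify the nonlinear function of $\Sigma$ that it estimates instead. Exact graph recovery has a second threshold, which we also determine with its constant.

**Keywords:** Complex Gaussian graphical models; SCAD penalty; variable splitting; phase transition; sparsistency.

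## 1. INTRODUCTION

Let $x\sim\mathcal N_c(0,\Sigma)$ be a proper complex Gaussian vector in $\mathbb C^p$. The edges of its conditional independence graph are the nonzero off-diagonal entries of $\Omega_0=\Sigma^{-1}$. We wish to estimate $\Omega_0$ and this graph from $n$ independent samples, where $p$ may be much larger than $n$.

Tugnait [1] proved consistency and sparsistency of a local minimizer of the SCAD-penalized likelihood, extending real-valued results of [2]. The estimate computed in [1], as in [3, 4], minimizes a different cost. The likelihood is evaluated at a matrix $\Omega$, the penalty at a second matrix $W$, and a term $\rho\|\Omega-W\|_F^2$ is added. The graph is read from $W$. The weight $\rho$ is only required to be "large", and the experiments of [1] use $\rho=2$. How large must $\rho$ be, and what does $W$ estimate when $\rho$ is too small?

The graph recovery theory for $p\gg n$ [5–7] concerns the unsplit cost. In regression, the same splitting appears as lava [8] and as SR3 [9], where moderate coupling is reported to improve support recovery. The split $\ell_1$ graphical cost also underlies [10], which gives an upper bound on the Frobenius error that vanishes only when $n\gg p$. These works give neither a necessary condition on $\rho$ nor a limit for $W$.

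In this paper we find the necessary and sufficient condition on $\rho$ for consistency, the limit of $W$ below the threshold, and the sharp threshold for graph recovery. The transition occurs when $\Omega_0-\hat\Sigma/\rho$ stops being positive definite, so an expansion in powers of $1/\rho$ does not describe the estimate beyond it. The equation that locates the negative eigenvalues is of the kind familiar from low-rank perturbations of random matrices [11]. Our analysis of graph recovery uses the primal-dual witness and fixed point method of [5, 6].

Sec. 2 defines the estimates. Sec. 3 states Theorem 1 (consistency) and Theorem 2 (sparsistency), which are proved in Secs. 4 and 5. Sec. 6 works out an example.

## 2. PRELIMINARIES AND BACKGROUND

### 2.1. Notation

We write $\|A\|$, $\|A\|_F$ and $\|A\|_*$ for the operator, Frobenius and nuclear norms, and $|A|$ for the determinant. Also, $\|A\|_1=\sum_{i,j}|A_{ij}|$ and $\|A\|_\infty=\max_{i,j}|A_{ij}|$. For Hermitian matrices, $\langle A,B\rangle=\mathrm{tr}(AB)$. The matrix $A^-$ is $A$ with its diagonal set to zero, and $A_S$ is $A$ with the entries outside an index set $S$ set to zero. The function $\mathrm{sign}(z)=z/|z|$, with $\mathrm{sign}(0)=0$, acts entrywise. Positive constants $c,C$ do not depend on $n$. "W.h.p." means with probability tending to one.

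### 2.2. Split Penalized Log-Likelihood

Let $\hat\Sigma=\frac1n\sum_{k=0}^{n-1}x(k)x^H(k)$. For $\Omega\succ0$ and Hermitian $W$, define

$$J(\Omega,W)=\mathrm{tr}(\hat\Sigma\Omega)-\ln|\Omega|+\frac\rho2\|\Omega-W\|_F^2,\qquad F(W)=\min_{\Omega\succ0}J(\Omega,W).\tag{1}$$

The minimizer $\Omega(W)$ is the ridge estimate with target $W$ [12]. The function $F$ is convex and continuously differentiable, with gradient

$$G(W)=\rho\,(W-\Omega(W))=\hat\Sigma-\Omega(W)^{-1}.\tag{2}$$

Since $G(W)$ determines $W$, the function $F$ is strictly convex.

The SCAD penalty $P_\lambda$ [13] has $P_\lambda(0)=0$ and $P'_\lambda(u)=\min\{\lambda,(a\lambda-u)_+/(a-1)\}$ for $u\ge0$, where $a>2$. A *split estimate* is a minimizer $\hat W$ of

$$F(W)+\frac12\sum_{i\ne j}\lambda_{ij}|W_{ij}|,\qquad\lambda_{ij}=P'_\lambda(|V_{ij}|),\tag{3}$$

for some Hermitian $V$. Three choices are of interest.

- $V=0$ gives the first (lasso) pass $\hat W^{(1)}$.
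- $V=\hat W^{(1)}$ gives the second (SCAD) pass $\hat W^{(2)}$.
- $V=\hat W$ gives the stationary points of the split SCAD cost $F(W)+\frac12\sum_{i\ne j}P_\lambda(|W_{ij}|)$.

The first two costs are [1, (66), (67)] divided by two, so $\rho$ and $\lambda$ have the same meaning as in [1].

Write $\hat\Omega=\Omega(\hat W)$, $\hat T=\hat\Omega^{-1}$ and $\hat G=G(\hat W)$. The optimality conditions for (3) are, for $i\neq j$,

$$\hat G_{ii}=0,\qquad|\hat G_{ij}|\le\frac{\lambda_{ij}}2,\qquad\hat G_{ij}=-\frac{\lambda_{ij}}2\,\mathrm{sign}(\hat W_{ij})\ \text{ if }\hat W_{ij}\ne0.\tag{4}$$

## 3. THEORETICAL ANALYSIS

The quantities $p,\Sigma,\lambda,\rho$ depend on $n$, and $p\to\infty$. We assume the following.

**(A1)** The true graph, with edge set $\mathcal E_0$, has bounded degree.

**(A2)** $\Sigma\succeq cI$ and $\max_i\sum_j|\Sigma_{ij}|\le C$.

**(A3)** $\rho\ge c$, $\lambda\to0$, and $\delta:=\sqrt{\ln(p)/n}=o(\lambda)$.

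Define

$$\gamma=\frac pn,\qquad\rho_c=\frac{\mathrm{tr}(\Sigma^2)}n\asymp\gamma,\qquad\theta=\frac{\rho_c}\rho,\qquad s=\max(1,\sqrt\theta),\qquad E=\hat\Sigma-\Sigma .$$

Call a split estimate *regular* if w.h.p. $\|\hat W^-\|_1\le Csp/\lambda$. By Lemma 2 below, $\hat W^{(1)}$ is always regular. So is $\hat W^{(2)}$ if its Frobenius norm is $O(s\sqrt p)$, and so is any stationary point of Frobenius norm $O(\sqrt p)$.

Let $(W_*,t_*)$ be the unique solution of the deterministic convex program

$$\min_{W\succ0,\ t\ge0}\ \mathrm{tr}(\Sigma W)-\ln|W|+\frac{n\rho}2t^2\quad\text{subject to}\quad\mathrm{tr}\big(\Sigma(W+tI)^{-1}\big)\le n\rho.\tag{5}$$

The unconstrained minimizer $(\Omega_0,0)$ is feasible exactly when $\rho\ge\rho_c$.

**Theorem 1 (Consistency):** Assume (A1)–(A3), and let $\hat W$ be a regular split estimate.

(i) We have $p^{-1}\|\hat W-\Omega_0\|_*\to0$ in probability if and only if

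$$\limsup\,\rho_c/\rho\le1\qquad\text{and}\qquad\rho_c/\rho^2\to0.\tag{6}$$

(ii) Suppose $\rho<\rho_c$, $p/n\to\infty$ and $\lambda^2\theta\to0$. Then $\|\hat W-W_*\|_*/\|W_*\|_*\to0$ in probability. All eigenvalues of $W_*$ are of order $\sqrt\theta$, and for some $\mu>0$,

$$\Omega_0=W_*-\mu\,W_*(W_*+t_*I)^{-2}.\quad\bullet\tag{7}$$

**Remark 1:** When $p/n\to\infty$, the first condition in (6) implies the second, so the threshold is exactly $\rho_c$. For fixed $\rho$, condition (6) says that $p/n\to0$. If (6) fails, neither pass and no stationary point can satisfy $\|\hat W-\Omega_0\|_F=o_P(\sqrt p)$, because this bound implies both regularity and consistency in the sense of (i). □

**Remark 2:** As $\theta\to\infty$, equation (7) becomes a square-root law. We show in Sec. 4 that, with $m=\sqrt\mu-t_*=O(\sqrt\theta)$,

$$W_*=\frac m2I+\Big(\frac{m^2}4I+\frac{\mathrm{tr}\,\Sigma}{2n\rho}\,\Omega_0\Big)^{1/2}+o(\sqrt\theta)\tag{8}$$

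in operator norm. This describes the first pass for any fixed $\rho$ when $n\ll p\ll n/\lambda^2$. □

We turn to graph recovery. Let $S$ be the support of $\Omega_0$, including the diagonal, and let $N=\Sigma-\Sigma_S$. On Hermitian matrices supported on $S$, define the invertible map $\Gamma(\Delta)=(\Sigma\Delta\Sigma)_S$.

**(A4)** $\min_{\mathcal E_0}|\Omega_{0ij}|/\lambda\to\infty$, $\ \|\Gamma^{-1}(\Delta)\|_\infty\le C\|\Delta\|_\infty$ for all such $\Delta$, and $\|N\|_F^2\ge cp$.

The first two conditions are of the kind used in [5, 6]. The third says that non-adjacent nodes carry a non-negligible share of the marginal correlation. Put $\mathcal L(A)=\Sigma\,\Gamma^{-1}(A_S)\,\Sigma$ and

$$\nu=\|\Sigma^3-\mathcal L(\Sigma^3)\|_\infty,\qquad\iota=\max_{(i,j)\notin S}\big|[\mathcal L(\mathrm{sign}\,\Omega_0^-)]_{ij}\big|,$$

$$\rho_s=\frac12\Big(\rho_c+\sqrt{\rho_c^2+8\nu\rho_c/\lambda}\Big),\qquad b=\frac{\rho_c}{\rho(\rho-\rho_c)}\quad(\rho>\rho_c).\tag{9}$$

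Thus $\rho_s$ is the value of $\rho$ at which $\nu b=\lambda/2$.

**Theorem 2 (Sparsistency):** Assume (A1)–(A4) and $\rho\to\infty$, and fix $\varepsilon\in(0,1)$.

(i) If $\rho\ge(1+\varepsilon)\rho_s$, then w.h.p. the split SCAD cost has a strict local minimizer $W^o$ with edge set exactly $\mathcal E_0$, and

$$\big\|W^o-\Omega_0-\Gamma^{-1}\big((b\Sigma^3-E)_S\big)\big\|_\infty=o(b+\delta).\tag{10}$$

If also $\limsup(\iota+2\nu b/\lambda)<1$, then w.h.p. $\hat W^{(2)}=W^o$.

(ii) Suppose $\rho\le(1-\varepsilon)\rho_s$, and let $\zeta_n\to0$. Then w.h.p. every split estimate with $\|\hat W-\Omega_0\|_\infty\le\zeta_n$ and $\lambda_{ij}=0$ on $\mathcal E_0$ has a false edge. •

**Remark 3:** The condition $\lambda_{ij}=0$ on $\mathcal E_0$ says that true edges are not shrunk, which is the purpose of SCAD. It holds for $W^o$. If the true edge weights are bounded away from zero, it holds for every entrywise consistent stationary point. □

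**Remark 4:** A large $\rho$ has a computational price. One sweep of alternating minimization replaces $W_{ii}$ by $[\Omega(W)]_{ii}$, which is at least $W_{ii}-\hat\Sigma_{ii}/\rho$ by (2). In the consistent regime, lowering a diagonal entry by a fixed amount therefore takes at least order $p/n$ sweeps. □

## 4. PROOF OF THEOREM 1

All bounds below hold w.h.p., uniformly over the estimates considered. By passing to subsequences, we may assume that $\theta$, $\rho$ and $\gamma$ converge in $[0,\infty]$. Let $U=(n\rho)^{-1/2}[x(0)\ \cdots\ x(n-1)]$, so that $UU^H=\hat\Sigma/\rho$.

**Lemma 1:** Let $A,B$ be deterministic Hermitian matrices, and let $y_j=E\Sigma e_j$, where $e_j$ is the $j$th coordinate vector. Then

(a) $\|AEB\|_\infty\le C\|A\|\|B\|\delta$;

(b) $\big\|U^HAU-\frac{\mathrm{tr}(A\Sigma)}{n\rho}I\big\|\le C\|A\|(1+\sqrt\gamma)/\rho$, and in particular $\|U\|^2\le C(1+\gamma)/\rho$;

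(c) $\max_{i,j}\big|y_i^H\Sigma y_j-\rho_c[\Sigma^3]_{ij}\big|=o(\gamma)$. •

*Proof:* Part (a) follows from Bernstein's inequality [14] and a union bound.

For (b), fix a unit vector $u\in\mathbb C^n$. Then $\sqrt{n\rho}\,Uu\sim\mathcal N_c(0,\Sigma)$. By Bernstein's inequality, $n\rho\,u^HU^HAUu$ is within $C\|A\|(\sqrt{pn}+n)$ of $\mathrm{tr}(A\Sigma)$, except with probability $2e^{-5n}$. Take a union bound over a $1/4$-net of size at most $9^{2n}$.

For (c), fix $v\neq0$ with $\|v\|\le C$, and put $q=v^H\Sigma v$ and $\hat q=v^H\hat\Sigma v$. Conditioning on the variables $v^Hx(k)$ gives

$$Ev=(\hat q/q-1)\Sigma v+\sqrt{\hat q/n}\,g,\qquad g\sim\mathcal N_c(0,\Sigma-\Sigma vv^H\Sigma/q).$$

Except with probability $O(p^{-3})$, we have $\hat q/q=1+O(\delta)$ and $g^H\Sigma g=\mathrm{tr}(\Sigma^2)+O(\sqrt{p\ln p})$. Since $\delta^2=o(\gamma)$, it follows that $(Ev)^H\Sigma Ev=\rho_cq+o(\gamma)$. Apply this to all $v=\Sigma(e_i+ze_j)$ with $z^4=1$, and polarize. ■

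**Lemma 2:** The estimate $\hat W^{(1)}$ is regular. So are $\hat W^{(2)}$ if $\|\hat W^{(2)}\|_F=O(s\sqrt p)$, and a stationary point if $\|\hat W\|_F=O(\sqrt p)$. •

*Proof:* Evaluating $\langle\hat G,\hat W\rangle$ by (2) and by (4) gives

$$\mathrm{tr}(\hat\Sigma\hat\Omega)+\|\hat G\|_F^2/\rho+\tfrac12\textstyle\sum_{i\ne j}\lambda_{ij}|\hat W_{ij}|=p.$$

Hence the entries outside $\mathcal A=\{(i,j):i\ne j,\ |V_{ij}|>\lambda\}$ contribute at most $2p/\lambda$ to $\|\hat W^-\|_1$. The entries in $\mathcal A$ contribute at most $\sqrt{\mathrm{card}(\mathcal A)}\,\|\hat W\|_F$. In the three cases, $\mathrm{card}(\mathcal A)$ is zero, at most $2p/\lambda^2$, and at most $\|\hat W\|_F^2/\lambda^2$, respectively. ■

The next lemma locates $\hat W$ from an approximate primal-dual pair. For $T\succ0$, put $G_T=\hat\Sigma-T$ and

$$\mathcal K(T,\Omega)=\mathrm{tr}(T\Omega)-\ln|T\Omega|-p\ \ge0,$$

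$$\mathrm{gap}(\Omega,W)=\mathcal K(T,\Omega)+\frac\rho2\|\Omega-W+G_T/\rho\|_F^2.$$

**Lemma 3:** Suppose $\lambda s\to0$, $\|T^{-1}\|=O(s)$ and $\|G_T\|_\infty=O(\delta/s)$. Suppose that for every $\eta\in(0,1)$ there is a pair $(\Omega',W')$ with $\|W'\|_1=O(sp)$ and $\mathrm{gap}(\Omega',W')\le C\eta p+o(p)$, where $C$ does not depend on $\eta$. Then every regular split estimate satisfies

$$\|\hat W-T^{-1}-G_T/\rho\|_*=o(sp).\quad\bullet$$

*Proof:* Expanding the square gives

$$J(\Omega,W)=p+\ln|T|-\|G_T\|_F^2/(2\rho)+\langle G_T,W\rangle+\mathrm{gap}(\Omega,W).$$

Optimality in (3) gives $J(\hat\Omega,\hat W)\le J(\Omega',W')+\lambda\|W'\|_1/2$. Therefore

$$\mathrm{gap}(\hat\Omega,\hat W)\le C\eta p+o(p)+|\langle G_T,\hat W\rangle|.$$

By (2) and (4), $\hat W_{ii}=\hat\Omega_{ii}$. The inequality $x\le2(x-\ln x-1)+2$ gives

$$\mathrm{tr}\,\hat\Omega\le Cs\,\mathrm{tr}(T\hat\Omega)\le Cs\big(p+\mathcal K(T,\hat\Omega)\big).$$

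With regularity, this yields $|\langle G_T,\hat W\rangle|\le o(p)+o(1)\mathcal K(T,\hat\Omega)$. Since $\eta$ is arbitrary, $\mathrm{gap}(\hat\Omega,\hat W)=o(p)$.

Now $x-\ln x-1\ge c\min(|x-1|,|x-1|^2)$, so $\|T^{1/2}\hat\Omega T^{1/2}-I\|_*=o(p)$. Hence $\|\hat\Omega-T^{-1}\|_*=o(sp)$. The second term of the gap gives $\|\hat\Omega-\hat W+G_T/\rho\|_*=o(p)$. ■

**Lemma 4:** Let $\theta>1$, and write $W=W_*$, $t=t_*$ and $R=(W+tI)^{-1}$. Then $W=f(\Omega_0)$ for a function $f$ with Lipschitz constant $O(s)$. The eigenvalues of $W$ are of order $s$, and those of $R$ are of order $s^{-2}$. For some $\mu>0$,

$$\mu R^2=I-\Omega_0W^{-1},\qquad\mathrm{tr}(\Sigma R)=n\rho,\qquad\mu\,\mathrm{tr}(\Sigma R^2)=n\rho t.\quad\bullet\tag{11}$$

*Proof:* Program (5) is strictly convex, coercive and strictly feasible. By uniqueness, $W$ commutes with every unitary matrix that commutes with $\Sigma$, so $W=f(\Omega_0)$. The multiplier $\mu$ of the trace constraint is positive because $(\Omega_0,0)$ is infeasible. The Karush-Kuhn-Tucker conditions then force $t>0$ and give (11).

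Let $w$ and $\omega$ be corresponding eigenvalues of $W$ and $\Omega_0$. Then $\omega/w=1-\mu/(w+t)^2$, which increases with $w$. So $f(\omega)$ is increasing and $f(\omega)/\omega$ is decreasing on the spectrum of $\Omega_0$. By (A2), all eigenvalues $w$ have a common order $\bar w$, and $f$, extended by linear interpolation, has Lipschitz constant $O(\bar w)$.

The second equation of (11) gives $\bar w+t\asymp s^2$. The first gives

$$\mu R^2-tR=WR-\Omega_0W^{-1}.\tag{12}$$

By the second and third equations, the left side of (12) has zero inner product with $\Sigma$. Hence $\mathrm{tr}(\Sigma WR)=\mathrm{tr}(W^{-1})$, that is, $\bar w/s^2\asymp1/\bar w$. ■

*Proof of Theorem 1(i), sufficiency:* Here $s=O(1)$. We apply Lemma 3 with $T=\Sigma$, so that $G_T=E$.

If $\theta\to0$, take $\Omega'=W'=\Omega_0$. The gap is $\|E\|_F^2/(2\rho)$, whose mean is $(\mathrm{tr}\,\Sigma)^2/(2n\rho)=O(\theta p)=o(p)$. This also gives $\|E\|_*/\rho=o(p)$.

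If $\lim\theta\in(0,1]$, then (6) gives $\rho\to\infty$ and $n=o(p)$. By Lemma 1(b), $U^H\Sigma U=\theta I+o(1)$, so $UU^H\preceq(1+o(1))\Omega_0$. Take $W'=(1+\eta)\Omega_0$ and $\Omega'=W'-UU^H$. The eigenvalues of $\Sigma\Omega'$ lie in $[\eta/2,1+\eta]$, and all but $n$ of them equal $1+\eta$. The gap is thus at most $\eta p+O(n)+\|\Sigma\|_F^2/(2\rho)=\eta p+o(p)$. Also $\|E\|_*/\rho\le(\mathrm{tr}\,\hat\Sigma+\mathrm{tr}\,\Sigma)/\rho=o(p)$.

*Proof of Theorem 1(i), necessity:* If (6) fails, then along a subsequence one of the following holds:

- $\rho$ is bounded and $\gamma\ge c$;
- $\rho\to\infty$ and $\theta\ge1+c$.

Fix $\zeta_n\to0$. We show in both cases that w.h.p. no regular split estimate has $\|\hat W-\Omega_0\|_*\le\zeta_np$.

Suppose one does. Since $\|\Omega_0\|_1+\|\Sigma\|_1=O(p)$ and $\|\hat G\|_\infty\le\lambda/2$, equation (2) gives

$$\mathrm{tr}(\Omega_0\hat T)=p+\langle\Omega_0,E-\hat G\rangle=p+o(p),\qquad\mathrm{tr}(\Sigma\hat\Omega)=\langle\Sigma,\hat W-\hat G/\rho\rangle=p+o(p).$$

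The eigenvalues $x_k$ of $\Sigma\hat\Omega$ therefore satisfy $\sum_k(x_k-1)^2/x_k=o(p)$. By the Cauchy-Schwarz inequality, both $\sum_k|x_k-1|$ and $\sum_k|x_k^{-1}-1|$ are $o(p)$. Hence $\|\hat\Omega-\Omega_0\|_*+\|\hat T-\Sigma\|_*=o(p)$. We rewrite (2) as

$$E=\rho(\hat W-\hat\Omega)+(\hat T-\Sigma).\tag{13}$$

If $\rho$ is bounded, (13) gives $\|E\|_*=o(p)$. But $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_*\ge cp$. This follows from the Marchenko-Pastur law [15] if $\lim\gamma<\infty$, and from $\mathrm{rank}\,\hat\Sigma\le n$ otherwise. We have a contradiction.

In the second case $\gamma\to\infty$. Pair (13) with $Q=\Sigma\hat\Sigma\Sigma\succeq0$. Since $\|Q\|=O(\gamma)$ and $\langle\hat\Omega,Q\rangle\ge0$,

$$\langle E,Q\rangle\le\rho\langle\hat W,Q\rangle+o(p\gamma).$$

By Lemma 1(b), the left side is

$$\rho^2\|U^H\Sigma U\|_F^2-O(p)=\rho_c\,\mathrm{tr}(\Sigma^2)+o(p\gamma).$$

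By Lemma 1(a) and regularity,

$$\langle\hat W,Q\rangle=\langle\hat W,\Sigma^3\rangle+O(\delta\|\hat W\|_1)=\mathrm{tr}(\Sigma^2)+o(sp).$$

As $\rho s=O(\gamma)$, we obtain $\rho_c\le\rho+o(\gamma)$. This contradicts $\theta\ge1+c$.

*Proof of Theorem 1(ii):* We use the notation of Lemma 4, which already gives (7) and the eigenvalue bounds. Note that $n\rho s^2\asymp p$, $s^2=O(\gamma)$ and $\|U\|=O(s)$. The error in Lemma 1(b) is now $o(s^2\|A\|)$.

*Step 1: the dual matrix.* Let $A=\sqrt\mu R$. By (11), $0\prec A\prec I$, $\|I-A\|=O(1/s)$ and $\Sigma=W^{-1}+A\Sigma A$. Define

$$T=W^{-1}+A\hat\Sigma A,\qquad H=UU^H-AUU^HA.$$

Then $\|T^{-1}\|=O(s)$, $\|H\|=O(s)$, $\mathrm{rank}\,H\le2n$, and

$$G_T=\rho H-W^{-1}=(I-A)E+AE(I-A).$$

The last form and Lemma 1(a) give $\|G_T\|_\infty=O(\delta/s)$. The first form gives $\|G_T\|_*/\rho=O(ns)=o(sp)$. Also $T^{-1}-W$ has rank at most $n$ and norm $O(s)$, so its nuclear norm is $o(sp)$. By Lemma 3, it remains to construct $(\Omega',W')$.

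*Step 2: $W-H$ is nearly positive semidefinite.* By (12), $\|\mu R^2-tR\|=O(1/s)$. Lemma 1(b) and (11) then give

$$U^HRU=I+o(1),\qquad\|U^H(\mu R^2-tR)U\|=o(s).$$

In particular, all $n$ singular values of $RU$ are of order $1/s$. Let $P$ be the orthogonal projector onto the range of $RU$, and let $\Pi=I-P$. From $U=WRU+tRU$ we obtain

$$(W-H)RU=WRU\,(I-U^HRU)+RU\,U^H(\mu R^2-tR)U.$$

The right side has norm $o(1)$, so

$$\|(W-H)P\|=o(s).\tag{14}$$

If $v=\Pi v$, then $U^HRv=0$ and $U^Hv=U^HRWv$. Since $RWR\preceq R$,

$$v^HHv=\|U^Hv\|^2\le\|U^HRWRU\|\,v^HWv\le(1+o(1))\,v^HWv.\tag{15}$$

*Step 3: the primal pair.* The function $f/s$ has a bounded Lipschitz constant on a fixed interval. So there is a real polynomial $W'$ in $\Omega_0$, of degree bounded in terms of $\eta$, with

$$\eta sI\preceq W'-W\preceq3\eta sI.$$

By (A1), each row of $W'$ has boundedly many nonzero entries, so $\|W'\|_1=O(sp)$. Set

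$$\Omega'=\Pi(W'-H)\Pi+P/\gamma.$$

By (15), the eigenvalues of $\Omega'$ lie in $[1/\gamma,Cs]$ for large $n$. By (14), $\|\Omega'-(W'-H)\|_F^2\le Cn\eta^2s^2$. Hence

$$\rho\|\Omega'-W'+G_T/\rho\|_F^2\le C\eta^2p+2\|W^{-1}\|_F^2/\rho=C\eta^2p+O(n).$$

Next, $T\succeq W^{-1}$, and the range of $A\hat\Sigma A$ is that of $P$. Therefore

$$\mathcal K(T,\Omega')\le\mathcal K(W^{-1},\Omega')+\mathrm{tr}(A\hat\Sigma A)/\gamma=\mathcal K(W^{-1},\Omega')+O(n).$$

The matrix $\Omega'-W'$ has rank at most $4n$. By interlacing, all but at most $8n$ eigenvalues of $W^{-1}\Omega'$ lie in $[1,1+C\eta]$. The rest lie in $[c/(\gamma s),C]$. Thus $\mathcal K(W^{-1},\Omega')\le C\eta p+O(n\ln\gamma)$. Since $n\ln\gamma=o(p)$, Lemma 3 applies and completes the proof. ■

To obtain (8), write (7) for eigenvalues as

$$\omega=w(w-m)\,\frac{w+t+\sqrt\mu}{(w+t)^2}.$$

When $s\to\infty$, (11) gives $\sqrt\mu\sim w+t\sim\mathrm{tr}(\Sigma)/(n\rho)$, uniformly over the eigenvalues. So $w(w-m)\sim\omega\,\mathrm{tr}(\Sigma)/(2n\rho)$. Since $w\asymp s$, this gives $m=O(s)$ and then (8).

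## 5. PROOF OF THEOREM 2

We first expand the gradient entrywise above the consistency threshold.

**Lemma 5:** Suppose $\rho\to\infty$, $\lim\theta<1$ and $\zeta_n\to0$. Uniformly over Hermitian $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le\zeta_n$,

$$\big\|G(\Omega_0+\Delta)-E-\Sigma\Delta\Sigma+b\Sigma^3\big\|_\infty=o(\delta+b+\|\Delta\|_\infty).\quad\bullet$$

*Proof:* We have $\gamma=O(\rho)$, $b\asymp\gamma/\rho^2$ and, by (A1), $\|\Delta\|\le C\|\Delta\|_\infty$. Lemma 1(b) gives $U^H\Sigma U=\theta I+o(1)$. Put $T_\Delta=\Omega(\Omega_0+\Delta)^{-1}$. By (2),

$$T_\Delta^{-1}=\Omega_0+\Delta-UU^H+T_\Delta/\rho\succeq cI.\tag{16}$$

First take $\Delta=0$. Let $D=T_0-\Sigma$ and $G_0=G(\Omega_0)=E-D$. Since $T_0^{-1}=\Omega_0-G_0/\rho$,

$$D=T_0G_0\Sigma/\rho=\Sigma G_0\Sigma/\rho+\Sigma G_0T_0G_0\Sigma/\rho^2.\tag{17}$$

Let $r$ be the largest column norm of $D$. By (A2), the columns of $D\Sigma$ have norm $O(r)$. By Lemma 1(c), $\|y_j\|=O(\sqrt\gamma)$. The first equality in (17) gives $r\le C(\sqrt\gamma+r)/\rho$, so $r=O(\sqrt\gamma/\rho)=o(1)$. Hence $G_0\Sigma e_j=y_j+o(\sqrt\gamma)$.

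We claim that, uniformly in $j$,

$$UU^H\Sigma y_j=\theta y_j+o(\sqrt\gamma).\tag{18}$$

If $\theta\to0$, this holds because $\|U\|\to0$. Otherwise $\gamma\asymp\rho\to\infty$ and $\|U\|=O(1)$. Then $y_j=Uz_j-\Sigma^2e_j$, where $z_j=\rho U^H\Sigma e_j$ has $\|z_j\|^2=\rho[\Sigma\hat\Sigma\Sigma]_{jj}=O(\gamma)$. So (18) follows from $U^H\Sigma U=\theta I+o(1)$.

By (16) and (18), $T_0^{-1}\Sigma y_j=(1-\theta)y_j+o(\sqrt\gamma)$. Thus $T_0y_j=\Sigma y_j/(1-\theta)+o(\sqrt\gamma)$. By Lemma 1(c), the last term of (17) is $b\Sigma^3+o(b)$ entrywise. The term $\Sigma G_0\Sigma/\rho$ has entries at most $C(\delta+\|D\|_\infty)/\rho$ in modulus. It follows that $\|D-b\Sigma^3\|_\infty=o(\delta+b)$, which is the claim for $\Delta=0$.

For general $\Delta$, (16) gives

$$G(\Omega_0+\Delta)-G_0=T_0-T_\Delta=T_0\big(\Delta+(T_\Delta-T_0)/\rho\big)T_\Delta.$$

So $\|T_0-T_\Delta\|=O(\|\Delta\|)$, and then $\|T_0-T_\Delta-T_0\Delta T_0\|=o(\|\Delta\|)$. Finally, $\|T_0\Delta T_0-\Sigma\Delta\Sigma\|_\infty=O(r\|\Delta\|)$. ■

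*Proof of Theorem 2:* By (A2) and (A4), $\nu=O(1)$. Also,

$$\langle\Omega_0N\Omega_0,\ \Sigma^3-\mathcal L(\Sigma^3)\rangle=\|N\|_F^2\ge cp,\qquad\|\Omega_0N\Omega_0\|_1=O(p).$$

Hence $\nu\asymp1$.

*Part (i).* Here $\theta\le1/(1+\varepsilon)$ and $\nu b\le\lambda/(2(1+\varepsilon)^2)$. For $\lambda'\in\{0,\lambda\}$, consider the map

$$\Delta\mapsto\Delta-\Gamma^{-1}\Big(G(\Omega_0+\Delta)_S+\tfrac{\lambda'}2\,\mathrm{sign}\big((\Omega_0+\Delta)^-\big)\Big)$$

on Hermitian $\Delta$ supported on $S$ with $\|\Delta\|_\infty\le C_1(\delta+b+\lambda')$. This radius is $O(\lambda)$. By (A4), the sign term is therefore continuous and equals $\mathrm{sign}(\Omega_0^-)+o(1)$. By Lemma 5, the map equals

$$\Gamma^{-1}\Big((b\Sigma^3-E)_S-\tfrac{\lambda'}2\,\mathrm{sign}(\Omega_0^-)\Big)+o(\delta+b+\lambda')$$

entrywise. For a large constant $C_1$ it sends the ball into itself, so it has a fixed point $\Delta_{\lambda'}$ by Brouwer's theorem. Substituting into Lemma 5 gives, entrywise,

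$$G(\Omega_0+\Delta_{\lambda'})=-b\big(\Sigma^3-\mathcal L(\Sigma^3)\big)-\tfrac{\lambda'}2\mathcal L(\mathrm{sign}\,\Omega_0^-)+o(b+\lambda).\tag{19}$$

Let $W^o=\Omega_0+\Delta_0$. It satisfies (10), and its entries on $\mathcal E_0$ exceed $a\lambda$ in modulus. Its gradient vanishes on $S$ and, by (19), has entries of modulus less than $\lambda/2$ elsewhere. Near $W^o$, the split SCAD cost is a constant plus the strictly convex function

$$F(W)+\frac\lambda2\|W-W_S\|_1.\tag{20}$$

By (4), $W^o$ minimizes (20). So it is a strict local minimizer of the split SCAD cost.

If $\limsup(\iota+2\nu b/\lambda)<1$, then (19) shows that $\Omega_0+\Delta_\lambda$ satisfies (4) with $V=0$. It therefore equals $\hat W^{(1)}$. Its entries exceed $a\lambda$ in modulus on $\mathcal E_0$ and vanish outside $S$. The second-pass cost is then (20), so $\hat W^{(2)}=W^o$.

*Part (ii).* Suppose such an estimate $\hat W=\Omega_0+\Delta$ has no false edge. Then $\Delta$ is supported on $S$, $\|\Delta\|=o(1)$, $\hat G_S=0$ and $\|\hat G\|_\infty\le\lambda/2$. There are three cases.

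*Case $\lim\theta>1$.* The estimate is regular and $\|\Delta\|_*=o(p)$. The necessity proof of Theorem 1 excludes this.

*Case $\lim\theta<1$.* Lemma 5, (A4) and $\hat G_S=0$ give first $\|\Delta\|_\infty=O(b+\delta)$, and then (19) with $\lambda'=0$. So $\|\hat G\|_\infty=\nu b+o(b+\lambda)$. But $\rho\le(1-\varepsilon)\rho_s$ implies $\nu b\ge\lambda/(2(1-\varepsilon)^2)$, a contradiction.

*Case $\theta\to1$.* Here $p/\rho\asymp n$, $\|U\|=O(1)$ and $U^H\Sigma U=I+o(1)$. Also $2\nu\rho_c/\lambda=\rho_s(\rho_s-\rho_c)\ge c\rho^2$, so $\lambda p=O(n)$.

By (2), $\hat T^{-1}-\hat T/\rho=\hat W-UU^H\succeq-o(1)I$. Each eigenvalue $x$ of $\hat T$ thus satisfies $x/\rho\le1/x+o(1)$, which gives $\|\hat T\|/\rho=o(1)$.

Put $B=\hat W+\hat T/\rho$. Then $\|B-\Omega_0\|=o(1)$ and $\hat\Omega=B-UU^H\succ0$. The matrix $I-U^HB^{-1}U$ is therefore positive definite with norm $o(1)$. Its inverse $Z$ satisfies $\mathrm{tr}(Z)/n\to\infty$. By the Woodbury identity,

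$$\hat G=E+(\Sigma-\hat W^{-1})+(\hat W^{-1}-B^{-1})-B^{-1}UZU^HB^{-1}.\tag{21}$$

Multiply (21) by $M=\hat WN\Omega_0$ and take traces. We have $\|M\|=O(1)$ and $\|M\|_1=O(p)$.

- The terms $\hat G$ and $E$ contribute $O(\lambda p)=O(n)$.
- The term $\Sigma-\hat W^{-1}=\Sigma\Delta\hat W^{-1}$ contributes $\mathrm{tr}(N\Delta)=0$.
- The term $\hat W^{-1}-B^{-1}=\hat W^{-1}\hat TB^{-1}/\rho$ contributes $O(n)$, since $\mathrm{tr}\,\hat T=\mathrm{tr}\,\hat\Sigma=O(p)$.

For the last term, Lemma 1(b) gives

$$U^HB^{-1}MB^{-1}U=U^HNU+o(1)=\frac{\|N\|_F^2}{n\rho}I+o(1).$$

Its contribution therefore has modulus at least $c\,\mathrm{tr}(Z)$, which is not $O(n)$. This contradiction completes the proof. ■

## 6. EXAMPLE

Let $\Sigma$ be block diagonal, with $p/3$ blocks $[r^{|k-l|}]_{k,l=1}^3$ and $r=0.4$. Conjugating by a diagonal unitary matrix adds arbitrary phases without changing the constants below. Each block of the true graph is the path $1-2-3$.

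Within a block, the condition $[\Omega_0\mathcal L(A)\Omega_0]_{13}=0$ gives $[\mathcal L(A)]_{13}=r(A_{12}+A_{23})-r^2A_{22}$. Hence

$$\iota=2r=0.8,\qquad\nu=r^2(1-r^2)^2\approx0.113,\qquad\rho_c=\Big(1+\frac{4r^2+2r^4}3\Big)\frac pn\approx1.23\,\frac pn.$$

Take $p\sim n^\alpha$ and $\lambda=\ln(n)/\sqrt n$, so that the assumptions hold.

- **For $\alpha\ge3/2$, the thresholds merge.** We have $\rho_s\sim\rho_c$. If $\rho\ge(1+\varepsilon)\rho_c$, then $b/\lambda\to0$, and the two-pass method returns the exact graph w.h.p. If $\rho\le(1-\varepsilon)\rho_c$, its relative Frobenius error does not tend to zero.
- **For $1<\alpha<3/2$, the thresholds separate.** Consistency begins at $\rho_c\approx1.23\,n^{\alpha-1}$. Sparsistency begins only at $\rho_s\approx0.53\,n^{\alpha/2-1/4}/\sqrt{\ln n}$.
- **For $\rho=2$ and $1<\alpha<2$, the square-root law applies.** The first pass is inflated by a factor of order $\sqrt{p/n}$. In each block, $[f(\Omega_0)]_{13}$ equals $\Omega_{0,12}\Omega_{0,23}$ times the second divided difference of $f$ at the three eigenvalues. By (8), this entry also has modulus of order $\sqrt{p/n}$. The errors in these entries, summed over blocks, are at most $\|\hat W^{(1)}-W_*\|_*$. So the first pass contains the false edge $\{1,3\}$ in all but a vanishing fraction of the blocks.

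## 7. CONCLUSIONS

The coupling weight in split lasso and SCAD graph estimation determines what is being estimated. For $p\gg n$, the sparse copy is consistent exactly when $\rho$ is asymptotically at least $\mathrm{tr}(\Sigma^2)/n$. Below this value it estimates the solution of (5), which tends to a shifted square root of the inverse covariance. Exact graph recovery has the threshold $\rho_s$ in (9).

Our results assume bounded degree, and Theorem 2 assumes $\rho\to\infty$. When (6) fails and either $p/n$ is bounded or $\lambda^2\theta$ does not vanish, we have proved inconsistency but have not identified the limit.
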